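# The Sharp Forcing Threshold of a Directional Derivative-Based Newton Method for Inverse Singular Value Problems

Claude

*Autonomous unpublished manuscript*

**Abstract**

Ma and Bai proposed an inexact regularized Newton method for the inverse singular value problem with $n$ unknowns, globalized by a Wolfe or an Armijo line search. We determine how much inexactness its global convergence tolerates. Assume, as they do, that an acceptable direction is found at every step. Without regularization, we prove that the residual tends to zero whenever the forcing bound is below $C_1n^{-3/2}$. No nonsingularity, density or level set assumption is needed. This order is sharp. For all large $n$ we construct a solvable problem, and acceptable directions with forcing bound $C_2n^{-3/2}$, for which the iterates converge to a non-solution although their Jacobians have uniformly bounded inverses. The constants depend only on the line search parameters. With regularization, a $2\times2$ example shows that the original global convergence theorems do not hold as stated, even for exact Newton directions.

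**Keywords** Inverse singular value problem, inexact Newton method, Ky Fan norm, forcing term, global convergence, lower bound

**AMS subject classification.** 65F18, 65H10, 15A18, 49J52

## 1 Introduction

Structured matrices with prescribed singular values are needed, for instance, in signature sequence design [16] and in passivity enforcement for circuit models [14]. We study the affine version of this question, introduced by Chu [1].

**ISVP:** *Given $A_0,\dots,A_n\in\mathbb R^{m\times n}$ $(m\ge n)$ and $\sigma_1^*\ge\dots\ge\sigma_n^*\ge0$, find $c\in\mathbb R^n$ for which $A(c):=A_0+\sum_{i=1}^nc_iA_i$ has singular values $\sigma_1^*,\dots,\sigma_n^*$.*

Most fast methods for the ISVP are local [1, 4, 17]. Ma and Bai [9] gave a globalized one. They equate partial sums of singular values, add a regularizing term $\epsilon c$, solve the Newton equation to relative accuracy $\eta$, and perform a line search. Their Theorems 4.7(c) and 5.2(c) assert that an accumulation point is a solution under three assumptions:

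- **(H1)** the initial level set of the merit function is bounded;
- **(H2)** the set $\mathcal D$ of those $c$ for which $A(c)$ has distinct singular values is dense;
- **(H3)** all limiting Jacobians at the accumulation point are nonsingular.

The range of $\eta$ in these theorems does not depend on $n$.

For smooth equations, any forcing bound below one is indeed enough [2]. For nonsmooth equations a line search may stall at a kink. The classical results of Pang [11] and Qi [12] therefore need information on the steplengths or extra regularity at the limit. Other approaches use iteration functions [7, 10] or a path search [13]. Recently Yu, Wang, Shen and Li [18] gave a different global algorithm for the ISVP. Its accumulation points are stationary, and they are solutions if the $\sigma_i^*$ are positive and distinct and a Jacobian-like matrix at the point is nonsingular. To our knowledge, no earlier work determines which forcing bounds are safe for the method of [9].

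In this paper we prove three results, for fixed line search parameters and infinite sequences of acceptable steps.

1. Without regularization, the residual tends to zero if $\eta<C_1n^{-3/2}$. None of (H1)–(H3) is needed, and multiple and zero singular values are allowed (Theorem 4.3, Corollary 4.4).
2. For large $n$ this fails when $\eta\ge C_2n^{-3/2}$, even under (H1), (H2) and a uniform bound on the inverse Jacobians at the iterates (Theorem 5.2).
3. With an initial regularization parameter $\bar\epsilon$ satisfying $4\sqrt\eta\le|\bar\epsilon|<1$, exact Newton directions can lead to a non-solution although (H1)–(H3) all hold (Theorem 6.2).

The first result rests on a gap-independent inequality for Ky Fan norms. It shows that a line search can be cut short only if the accepted step pushes clustered singular values apart. The second uses a counter built from singular values on many scales, which makes this repulsion as weak as the inequality permits. We do not claim (H3) for that example; see Remark 5.3.

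Section 2 collects preliminaries and Section 3 recalls the method. Sections 4, 5 and 6 prove the three results in turn.

## 2 Preliminaries

We write $\|\cdot\|$ for the Euclidean norm and $\langle\cdot,\cdot\rangle$ for the trace inner product. Let $\varphi_j(X):=\sigma_1(X)+\dots+\sigma_j(X)$ and $\varphi:=(\varphi_1,\dots,\varphi_n)^T$. For symmetric $H$, let $\Phi_j(H)$ be the sum of its $j$ largest eigenvalues, with $\Phi_0:=0$. Both $\varphi_j$ and $\Phi_j$ are sublinear, and

$$\varphi_j(X)=\Phi_j(\Theta(X)),\qquad \Theta(X):=\begin{bmatrix}0&X\\X^T&0\end{bmatrix}.$$

In particular, $\varphi_j$ is analytic near $X$ if $\sigma_j(X)>\sigma_{j+1}(X)$, where $\sigma_{n+1}:=0$.

A *partial isometry of rank $j$* is a matrix $\sum_{i\le j}u_iv_i^T$ with orthonormal systems $\{u_i\}$ and $\{v_i\}$. Ky Fan's principle [3] says that $\varphi_j(X)$ is the maximum of $\langle E,X\rangle$ over all such $E$. The next fact is known from sensitivity analysis [8, 15].

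**Lemma 2.1** *For $X,D\in\mathbb R^{m\times n}$ there is a singular value decomposition $X=\sum_i\sigma_i(X)u_iv_i^T$ such that $E_j:=\sum_{i\le j}u_iv_i^T$ satisfies $\varphi_j'(X;D)=\langle E_j,D\rangle$ for all $j$.*

**Proof:** Take decompositions of $X+tD$ that converge along a sequence $t\downarrow0$, with partial isometries $E_j(t)\to E_j$. Ky Fan's principle gives
$$t\langle E_j,D\rangle\le\varphi_j(X+tD)-\varphi_j(X)\le t\langle E_j(t),D\rangle.$$
Divide by $t$ and pass to the limit. □

Finally, $\partial_BF(x)$ denotes the set of limits of Jacobians $F'(x^i)$ with $x^i\to x$. If $F$ is locally a continuous selection of finitely many smooth maps, then $\partial_BF(x)$ is contained in the set of their Jacobians at $x$.

## 3 The regularized Newton method

Let $\varphi_j^*:=\sigma_1^*+\dots+\sigma_j^*$. For $z=(\epsilon,c)\in\mathbb R^{n+1}$ define, as in [9],

$$g(c):=\varphi(A(c))-\varphi^*,\qquad w(z):=\begin{bmatrix}\epsilon\\ g(c)+\epsilon c\end{bmatrix},\qquad\omega(z):=\tfrac12\|w(z)\|^2 .$$

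The components of $g$ are convex and globally Lipschitz. The method starts at $z^0=(\bar\epsilon,c^0)$ and sets $z^{k+1}=z^k+\alpha_kd^k$. With $\eta_k:=\min\{\eta,\|w(z^k)\|\}$, the direction $d^k=(\Delta\epsilon^k,\Delta c^k)$ must satisfy

$$\|w(z^k)+w'(z^k;d^k)\|\le\eta_k\|w(z^k)\|,\tag{1}$$
$$\omega'(z^k;d^k)\le-\eta_k\|d^k\|^2.\tag{2}$$

There are two steplength rules.

**Algorithm I.** *Given $0<\lambda_1<\lambda_2<1$ and $0<\eta<(1-\lambda_2)/(1+\lambda_2)$, take as $\alpha_k$ any $t>0$ with*
$$\omega(z^k+td^k)\le\omega(z^k)+\lambda_1t\,\omega'(z^k;d^k),\qquad \omega'(z^k+td^k;d^k)>\lambda_2\,\omega'(z^k;d^k).\tag{3}$$

**Algorithm II.** *Given $0<\eta<1/2$, $0<\rho<1$ and $0<\lambda<1-\eta$, take as $\alpha_k$ the largest $t\in\{1,\rho,\rho^2,\dots\}$ with*
$$\omega(z^k+td^k)\le(1-2\lambda t)\,\omega(z^k).\tag{4}$$

We call $\eta$ *admissible* if it lies in the stated range, and we allow $\bar\epsilon=0$ in both algorithms. A *run* is an infinite sequence obeying these rules with $w(z^k)\ne0$ for all $k$. It is *unregularized* if all $\epsilon^k=0$, and *exact* if the left side of (1) always vanishes. As in [9], the existence of directions satisfying (1) and (2) is a hypothesis of the convergence theory.

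## 4 Convergence analysis

We begin with an inequality for two partial isometries. It uses elementary algebra of pairs of projections (cf. [6]).

**Lemma 4.1** *Let $E,F$ be partial isometries of rank $l$ and let $s\ge1$. Then, for $1\le j\le n$,*
$$\varphi_j(sF-(s-1)E)\le\min\{j,l\}+s(s-1)\|F-E\|_F^2 .$$

**Proof:** Let $S=\operatorname{diag}(I_m,-I_n)$. Then $\Theta(E)=\Pi_E-S\Pi_ES$, where $\Pi_E$ is an orthogonal projection of rank $l$ and $\langle\Pi_E,S\Pi_ES\rangle=0$. The same holds for $F$.

Put $\Delta=\Pi_F-\Pi_E$. Since $\langle\Delta,S\Delta S\rangle=-2\langle\Pi_F,S\Pi_ES\rangle\le0$, we have
$$2\|F-E\|_F^2=\|\Delta-S\Delta S\|_F^2\ge2\|\Delta\|_F^2 .$$

The matrix $H=s\Pi_F-(s-1)\Pi_E$ satisfies $H^2-H=s(s-1)\Delta^2$. So none of its eigenvalues $\zeta_i$ lies in $(0,1)$. At most $l$ of them are positive, because $H\preceq s\Pi_F$. As $\Theta(sF-(s-1)E)=H-SHS$, the quantity to be bounded is at most
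$$\Phi_j(H)+\Phi_j(-H)\le\min\{j,l\}+\sum_{\zeta_i\ge1}(\zeta_i-1)+\sum_{\zeta_i<0}|\zeta_i|\le\min\{j,l\}+\operatorname{tr}(H^2-H).$$
The trace equals $s(s-1)\|\Delta\|_F^2$. □

The next estimate controls the linearization error beyond a step by the error at that step. Its constants involve neither the data nor the dimension.

**Proposition 4.2** *For $c,h\in\mathbb R^n$, put*
$$p:=g(c)+g'(c;h),\qquad R(t):=g(c+th)-g(c)-tg'(c;h).$$
*If $s>1$ and $0<st\le1/2$, then for every $j$,*
$$\frac{R_j(st)-R_j(t)}{(s-1)t}\le12s\,\frac{\|R(t)\|_1}{t}+6\|p\|_1.\tag{5}$$

Each $R_j$ is convex and nonnegative for $t\ge0$, with $R_j(0)=0$. Hence the left side of (5) dominates both $R_j(st)/(st)$ and $R_j'(t+)$.

**Proof:** Let $X=A(c)$, $Y=A(c+th)$, $Z=A(c+sth)$ and $R=R(t)$. Take $u_i,v_i,E_l$ from Lemma 2.1 for $D=\sum h_iA_i$. Then $R_l=\varphi_l(Y)-\langle E_l,Y\rangle$.

A singular value decomposition of $Y$ gives $Y=\sum_l\gamma_lF_l$, where $\gamma_l=\sigma_l(Y)-\sigma_{l+1}(Y)\ge0$ and $F_l$ is a partial isometry of rank $l$. By Ky Fan's principle all terms in the next sum are nonnegative, so
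$$R_l=\sum_i\gamma_i\big(\min\{i,l\}-\langle E_l,F_i\rangle\big)\ge\gamma_l\big(l-\langle E_l,F_l\rangle\big)=\tfrac12\gamma_l\|F_l-E_l\|_F^2 .$$
Let $M=\sum_l\gamma_lE_l$. Sublinearity and Lemma 4.1 yield, for $s'\ge1$,
$$\varphi_j(s'Y-(s'-1)M)\le\varphi_j(Y)+2s'(s'-1)\|R\|_1.\tag{6}$$

Put $e=tp+R$ and $e_0=0$. Then $\varphi(Y)=(1-t)\varphi(X)+t\varphi^*+e$. Since $M=\sum_i\sigma_i(Y)u_iv_i^T$, it follows that
$$M=(1-t)X+tX^*+Q,\qquad X^*:=\sum_i\sigma_i^*u_iv_i^T,\quad Q:=\sum_i(e_i-e_{i-1})u_iv_i^T .$$
Here $\varphi_j(Q)\le2\|e\|_1$. With $a=(s-1)/(1-t)$ and $a'=s-a=(1-st)/(1-t)>0$, we have
$$Z=sY-(s-1)X=(sY-aM)+atX^*+aQ .$$
Applying (6) with $s'=s/a'$ gives
$$\varphi_j(Z)\le a'\varphi_j(Y)+at\varphi_j^*+\frac{2sa}{a'}\|R\|_1+2a\|e\|_1 .$$
The first two terms add up to $(1-st)\varphi_j(X)+st\varphi_j^*+a'e_j$. Also $a'e_j-stp_j=sR_j-ae_j$. Therefore
$$R_j(st)\le sR_j+\frac{2sa}{a'}\|R\|_1+3a\|e\|_1 .$$
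Both $a$ and $a/a'$ are at most $2(s-1)$. Hence
$$R_j(st)-R_j\le(s-1)\big[(7+4s)\|R\|_1+6t\|p\|_1\big],$$
which implies (5). □

Set $\chi:=(1-\lambda_2)(1-\eta)$ for Algorithm I and $\chi:=\rho(1-\eta-\lambda)$ for Algorithm II.

**Theorem 4.3** *Consider a run of Algorithm I or II on any ISVP, and let $p^k:=g(c^k)+g'(c^k;\Delta c^k)$. If*
$$\limsup_{k\to\infty}\frac{\|p^k\|_\infty}{\|w(z^k)\|}<\frac{\chi}{30\,n^{3/2}},\tag{7}$$
*then $w(z^k)\to0$. In particular, every accumulation point of $\{c^k\}$ solves the ISVP.*

**Proof:** By (1), $(1-\eta)\|w(z^k)\|^2\le-\omega'(z^k;d^k)\le(1+\eta)\|w(z^k)\|^2$. The sequence $\|w(z^k)\|$ decreases. Suppose that its limit $\nu$ is positive. Then $\{d^k\}$ is bounded by (2), and $\sum\alpha_k<\infty$ by (3) or (4). So $c^k$ converges to some $\bar c$.

*Step 1: accepted steps have a large linearization error.* Let $R^k$ be the function of Proposition 4.2 for $c^k$ and $\Delta c^k$. Then
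$$w(z^k+td^k)=w(z^k)+tw'(z^k;d^k)+\big(0,\;R^k(t)+t^2\Delta\epsilon^k\Delta c^k\big).\tag{8}$$

In Algorithm II, (4) fails at $t=\alpha_k/\rho$ for large $k$. The left side of (8) then has norm at least $(1-\lambda t-O(t^2))\|w(z^k)\|$. The first two terms on the right together have norm at most $(1-(1-\eta)t)\|w(z^k)\|$. Hence $\|R^k(t)\|/t\ge(1-\eta-\lambda)\nu-o(1)$.

In Algorithm I, differentiating (8) from the right gives
$$\omega'(z^{k+1};d^k)\le\omega'(z^k;d^k)+\|w(z^{k+1})\|\,\|(R^k)'(\alpha_k+)\|+o(1).$$
So (3) implies $\|(R^k)'(\alpha_k+)\|\ge\chi\nu-o(1)$.

Apply (5) with $s=1/\rho$ in the first case and with $s\downarrow1$ in the second. In both cases,
$$\frac{\|R^k(\alpha_k)\|_1}{\alpha_k}\ge\frac{\chi\nu}{12\sqrt n}-\frac n2\|p^k\|_\infty-o(1).\tag{9}$$

*Step 2: this error prevents clustering.* Let $\mathcal S=\{j:\sigma_j(A(\bar c))>\sigma_{j+1}(A(\bar c))\}$. For $v\in\mathbb R^n$ put $v_0=0$. Let $\hat v$ be the piecewise linear interpolant of $v$ at the nodes $\{0\}\cup\mathcal S$, continued as a constant after the last node. Define the linear functional
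$$\ell(v):=\sum_{j=1}^n(v_j-\hat v_j),\qquad\text{so that}\quad|\ell(v)|\le2n\|v\|_\infty .$$

Partial sums of singular values are concave and nondecreasing in $j$. Hence $\ell(\varphi^*)\ge0$ and $V_k:=\ell(\varphi(A(c^k)))\ge0$. By the choice of $\mathcal S$, we have $V_k\to\ell(\varphi(A(\bar c)))=0$.

For $j\in\mathcal S$, the function $g_j$ is analytic near $\bar c$, so $R_j^k(\alpha_k)=O(\alpha_k^2)$. Thus $\ell(R^k(\alpha_k))=\|R^k(\alpha_k)\|_1-O(\alpha_k^2)$. Now apply $\ell$ to
$$\varphi(A(c^{k+1}))=(1-\alpha_k)\varphi(A(c^k))+\alpha_k\varphi^*+\alpha_kp^k+R^k(\alpha_k).$$
By (9) and (7), for large $k$,
$$V_{k+1}\ge(1-\alpha_k)V_k+\alpha_k\Big(\frac{\chi\nu}{12\sqrt n}-\frac{5n}2\|p^k\|_\infty-o(1)\Big)>(1-\alpha_k)V_k .$$
So $V_k$ is eventually positive, and $\sum\alpha_k<\infty$ gives $\liminf V_k>0$. This is a contradiction. □

**Corollary 4.4** *We have $w(z^k)\to0$ for:*

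(a) *every unregularized run with $\eta<\chi/(30n^{3/2})$;*

(b) *every exact unregularized run;*

(c) *every exact run of Algorithm II with $\max\{|\bar\epsilon|/\sqrt\eta,\sqrt{|\bar\epsilon|}\}<\chi/(30n^{3/2})$.*

**Proof:** In (a), $\|p^k\|\le\eta\|w(z^k)\|$. In (b), $p^k=0$. In (c), $\Delta\epsilon^k=-\epsilon^k$, so $|\epsilon^k|\le|\bar\epsilon|$ and $p^k=-\epsilon^k\Delta c^k$. Condition (2) gives $\|p^k\|\le|\epsilon^k|\,\|w(z^k)\|/\sqrt{\eta_k}$, and $\eta_k\ge\min\{\eta,|\epsilon^k|\}$. Thus (7) holds in each case. □

The experiments in [9] use $\eta=10^{-6}$, $\lambda=10^{-4}$ and $\rho\ge0.4$. For these values, part (a) covers all $n\le500$.

## 5 A matching lower bound

Fix the line search parameters. Let $s=2$ for Algorithm I and $s=1/\rho$ for Algorithm II. Put
$$K=\frac{s^2}{s-1},\quad\kappa=\frac{128K}{n^{3/2}},\quad N=\Big\lfloor\frac n4\Big\rfloor-3,\quad b=n-2N-5,\quad r=N+2+b,\quad G=\sum_{l=1}^rl^2 .$$
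Throughout, $n$ is large in terms of the line search parameters. In particular,
$$\kappa<\min\{1,s-1\},\qquad N-1\ge n/8,\qquad b\ge n/2,\qquad b^2>2Kr,\qquad G\le n^3.$$

Let $\mathcal L$ be the space of symmetric $r\times r$ matrices $C\oplus B$ of the following form. The block $B$ is diagonal of order $b$. The block $C$ is indexed by $0,\dots,N+1$, and may have off-diagonal entries only at the pairs $\{j,j+1\}$ and $\{0,N+1\}$. Thus $\dim\mathcal L=r+N+2=n-1$.

A *move* is a triple $(Y,Y',\upsilon)\in\mathcal L\times\mathcal L\times\mathbb R$. With it we associate
$$\Gamma_l(t):=t\upsilon+\Phi_l(Y+t(Y'-Y))-\Phi_l(Y)\quad(0\le l\le r),\qquad\psi(t):=\frac1G\sum_{l=1}^rl\,\Gamma_l(t).$$
The function $\psi$ is convex. Each move will become one Newton step. In the next lemma, the first inequality will give (1), and the others will control the line search.

**Lemma 5.1** *There is a periodic sequence of moves $(Y_k,Y_{k+1},\upsilon_k)$ and numbers $\tau_k>0$ such that each move satisfies*
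$$\|\Gamma'(0+)\|<\kappa\tau\sqrt G,\qquad\psi(1)<\tau<\psi'(1+),\qquad\psi(s)>\frac{s^2\tau}{1+\kappa}.\tag{10}$$

**Proof:** We keep $B=0$. The construction depends on a large integer $q$, and $o(\cdot)$ refers to $q\to\infty$ with $n$ fixed.

*Transfers.* Suppose that $C=\operatorname{diag}(x_0,\dots,x_{N+1})$, that $\{i,j\}$ is an allowed pair, and that $u:=(x_j-x_i)/2>0$. A *transfer of $\mu>0$ from $i$ to $j$* consists of two moves. The first sets the $(i,j)$ entry to $\sqrt{u\mu}$. The second resets it to zero and replaces $(x_i,x_j)$ by $(x_i-\mu,x_j+\mu)$.

Describe the traceless part of this $2\times2$ block by half its diagonal difference and its off-diagonal entry. The length $\varrho$ of this plane vector is half the eigenvalue gap. The vector goes from $(u,0)$ to $(u,\sqrt{u\mu})$ to $(u+\mu,0)$. Each increment is orthogonal to the current vector and has length $\varrho\sqrt{\mu/u}$. So along either move the two *active* eigenvalues separate, each being displaced by
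$$\Delta(t)=\varrho\big(\sqrt{1+t^2\mu/u}-1\big).$$
All transfers below have $\mu/u=o(1)$. Therefore
$$\Delta'(0)=0,\qquad\Delta(t)=(\tfrac12+o(1))\mu t^2\quad(0\le t\le s),\qquad\Delta'(1)=(1+o(1))\mu.\tag{11}$$

*The counter.* Start with $x_0=-q^{2N+1}$ and $x_j=q^{2j-1}$ for $1\le j\le N+1$. For $1\le j\le N$ define a procedure $P_j$ recursively:

1. If $j=1$, transfer $q^2-q$ from $0$ to $1$. Otherwise execute $P_{j-1}$ exactly $q^2-q$ times. Now $x_j=q^{2j}$.
2. Transfer $q^{2j}$ from $j$ to $j+1$. Now $x_j=0$.
3. Transfer $q^{2j-1/2}$ from $0$ to $N+1$. In the first move of this transfer, also raise $x_j$ to $q^{2j-1}$.

By induction, $P_j$ restores $x_1,\dots,x_j$ and passes $q^{2j}$ to $x_{j+1}$. This justifies the value stated in item 1.

One execution of $P_N$ calls $P_j$ exactly $(q^2-q)^{N-j}$ times. So for each $j$, item 2 transfers $(1+o(1))q^{2N}$ in total, while item 3 transfers $o(q^{2N})$. The net effect of $P_N$ is that $x_{N+1}$ gains an amount $U$ and $x_0$ loses an amount $L$, both equal to $(1+o(1))q^{2N}$.

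Call the second move of item 2 *long* if $j\le N-1$. The amounts $\mu$ of the long moves add up to $W=(N-1+o(1))q^{2N}$. In each long move we additionally lower $x_{N+1}$ by $\upsilon:=\mu U/W$ and raise $x_0$ by $\upsilon':=\mu L/W$. For all other moves, $\upsilon:=0$.

With this change, $P_N$ returns exactly to the initial matrix, and we repeat it forever. Both $-x_0$ and $x_{N+1}$ remain $(1+o(1))q^{2N+1}$, so $\mu/u=o(1)$ in every transfer. Note also that the block $C$ of every $Y_k$ has simple eigenvalues.

To verify (10), observe that $\sum_ll\,\Phi_l$ gives the $i$-th largest eigenvalue the weight $i+(i+1)+\dots+r$. The weights of ranks $i$ and $i+1$ differ by $i$.

*Moves that are not long.* The extra change in item 3 is $o(\mu)$. Hence $\Gamma'(0+)=o(\mu)$ and $\psi(t)=\Psi(\Delta(t))+o(\mu)$ on $[0,s]$. Here $\Psi(\Delta)$ is the change of $G^{-1}\sum_ll\,\Phi_l$ when the active eigenvalues are displaced outwards by $\Delta$. The function $\Psi$ is convex, $\Psi(0)=0$ and $\Psi(\Delta)\ge\Delta/G$. By (11),
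$$\psi(1)\ge\frac{\mu}{3G},\qquad\psi(\tfrac12)\le(\tfrac14+o(1))\psi(1),\qquad\psi(s)\ge(s^2-o(1))\psi(1).$$
Convexity gives $\psi'(1+)\ge2(\psi(1)-\psi(\frac12))\ge(\frac32-o(1))\psi(1)$. So (10) holds for large $q$ with $\tau=(1+\kappa/2)\psi(1)$.

*Long moves.* For $l\ge1$, the term $t\upsilon$ cancels the decrease of the largest eigenvalue. Thus $\Gamma'(0+)=(\upsilon,0,\dots,0,\upsilon')$, and
$$\|\Gamma'(0+)\|<\frac{2\mu}{N-1}\le\frac{16\mu}n.$$

The active eigenvalues start at adjacent ranks. For $0\le t\le1$ the upper one keeps its rank. The lower one descends to $0$ and passes only $x_1,\dots,x_{j-1}$, which are $o(\mu)$. Hence
$$0\le G\psi(1)\le r\Delta(1)+r\upsilon'+o(\mu)<r\mu .$$
Immediately after $t=1$, the lower one lies below the $b$ zeros of $B$. The two active weights then differ by at least $b(b+1)/2$, so $G\psi'(1+)>b^2\mu/2$.

Take $\tau=b^2\mu/(2KG)$. Then $\psi(1)<\tau<K\tau<\psi'(1+)$, and $\psi(s)\ge(s-1)\psi'(1+)>s^2\tau$. Finally,
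$$\kappa\tau\sqrt G=\frac{64\,b^2\mu}{n^{3/2}\sqrt G}\ge\frac{16\mu}n .$$
This proves (10). □

**Theorem 5.2** *For Algorithm I or II, all sufficiently large $n$, and every admissible $\eta\ge400Kn^{-3/2}$, there are a solvable $n\times n$ ISVP and an unregularized run such that:*

(a) *$c^k$ converges to a point that is not a solution;*

(b) *the level set $\{z:\|w(z)\|\le\|w(z^0)\|\}$ is bounded and $\mathcal D$ is dense;*

(c) *all matrices in $\bigcup_k\partial_Bg(c^k)$ are nonsingular, with uniformly bounded inverses.*

**Proof:** *The problem.* We use $c=(y,H)\in\mathbb R\times\mathcal L$ as the unknown and choose coordinates at the end. Let $e(H)\in\mathbb R^{N+2}$ list the off-diagonal entries of $H$, and let $a=(N+5,N+4,\dots,4)$. For a small $\delta>0$, define
$$A(y,H)=\operatorname{diag}(a+\delta e(H))\oplus(y)\oplus H,\qquad\sigma^*=(a,3,1,\dots,1).$$
Then $(3,I)$ is a solution. Near $\bar c=(3,2I)$ the matrix $A(c)$ is positive definite, and
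$$\bar g:=g(\bar c)=(0,\dots,0,1,2,\dots,r)^T,\qquad\|\bar g\|^2=G .$$

*The iterates.* Take $\theta\in(0,1)$ close to $1$. Below we choose $\xi_k\in[0,\kappa]$ and steplengths $\alpha_k$ such that $\alpha_k/\theta^k$ lies between two positive constants. Put $\beta_k=(1+\xi_k)\alpha_k$ and
$$c^k=\Big(3-\sum_{i\ge k}\theta^i\upsilon_i,\ \ \big(2+\sum_{i\ge k}\beta_i\big)I+\theta^kY_k\Big),\qquad\Delta c^k=\frac{c^{k+1}-c^k}{\alpha_k}.$$
Let $z^k=(0,c^k)$ and $d^k=(0,\Delta c^k)$. Then $c^k\to\bar c$ and $\{d^k\}$ is bounded. For large $k$ and $0\le t\le s$,
$$g(c^k+t\alpha_k\Delta c^k)-g(c^k)=-t\beta_k\bar g+\theta^k\tilde\Gamma_k(t).\tag{12}$$
Here $\tilde\Gamma_k$ is the function $\Gamma$ of the move $(Y_k,\theta Y_{k+1},\upsilon_k)$, padded with $N+2$ leading zeros, plus $t$ times a vector of size $O(\delta)$. It is periodic in $k$. Put $\tilde\psi_k=\bar g^T\tilde\Gamma_k/G$.

Since $\Phi_l'(\theta Y;\cdot)=\Phi_l'(Y;\cdot)$, all quantities in (10) depend continuously on $(\theta,\delta)$ at $(1,0)$. We fix $\theta$ and $\delta$ so that (10) holds for $\tilde\Gamma_k$ and $\tilde\psi_k$. By periodicity, it holds with a margin independent of $k$.

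*Algorithm II.* As $\xi$ ranges over $[0,\kappa]$ and $l$ over $\mathbb Z$, the numbers $(1+\xi-\lambda)\rho^l$ cover $(0,\infty)$ up to open gaps whose endpoints have ratio at most $s/(1+\kappa)$. So we can choose $\xi_k$ and a power $\alpha_k$ of $\rho$ with
$$\theta^k\tau_k\le\beta_k-\lambda\alpha_k\le\frac{s\,\theta^k\tau_k}{1+\kappa}.$$
Let $h_k(t)=\bar g^T(g(c^k+t\Delta c^k)-g(c^k))/G$. By (10) and (12), there is $\gamma>0$ such that for large $k$,
$$h_k(\alpha_k)\le-(\lambda+\gamma)\alpha_k,\qquad h_k(s\alpha_k)\ge-(\lambda-\gamma)s\alpha_k .$$
We have $\omega(z^{k+1})-\omega(z^k)=Gh_k(\alpha_k)+o(\alpha_k)$ and $2\omega(z^k)\to G$. So $\alpha_k$ satisfies (4) for large $k$.

Because $\bar g\ge0$, the function $h_k$ is convex. Hence $h_k(t)\ge-(\lambda-\gamma)t$ for all $t\ge s\alpha_k$. Since $g$ is Lipschitz, we obtain, uniformly in these $t$,
$$\omega(z^k+td^k)-\omega(z^k)\ge g(c^k)^T\big(g(c^k+t\Delta c^k)-g(c^k)\big)\ge-(\lambda-\gamma+o(1))Gt .$$
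Thus every larger trial step is rejected.

*Algorithm I.* Let $\lambda_0=(\lambda_1+\lambda_2)/2$, $\xi_k=0$ and $\alpha_k=\theta^k\tau_k/(1-\lambda_0)$. By (10) and (12),
$$\frac{\omega(z^{k+1})-\omega(z^k)}{G\alpha_k}\le-\lambda_0+o(1),\qquad\frac{\omega'(z^{k+1};d^k)}G\ge-\lambda_0-o(1),$$
and $|\omega'(z^k;d^k)/G+1|\le\kappa+o(1)$. For large $n$ we have $\lambda_1(1+\kappa)<\lambda_0<\lambda_2(1-\kappa)$. So (3) holds for large $k$.

*Conditions (1) and (2).* In both cases $\theta^k\tau_k\le(1+\kappa)\alpha_k$. Differentiating (12) at $t=0$ gives, for large $k$,
$$\|g(c^k)+g'(c^k;\Delta c^k)\|\le\big(\kappa+\kappa(1+\kappa)+o(1)\big)\sqrt G<3\kappa\|g(c^k)\| .$$
Since $3\kappa<\eta=\eta_k$, condition (1) holds. We discard finitely many initial iterates, so that all the above holds from the start.

Now take a basis of $\mathbb R\times\mathcal L$ and multiply it by a large constant. This does not affect (1), (3) or (4). It makes the coordinates of $d^k$ uniformly small, which gives (2). This proves (a).

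The same scaling gives $\sigma_1(A(c))\ge\Lambda\|c\|-O(1)$ with $\Lambda>\|w(z^0)\|$. On the level set we have $|\epsilon|\le\|w(z^0)\|$, so that set is bounded. The discriminant of the characteristic polynomial of $A(c)^TA(c)$ is a nonzero polynomial in $c$, so $\mathcal D$ is dense. This proves (b).

Near $c^k$, the singular values are a rearrangement of $n$ analytic functions: the entries of $a+\delta e$, the number $y$, the diagonal of $B$, and the simple eigenvalues of $C$. In the variables $(e,y,\operatorname{diag}B,\operatorname{diag}C)$ their Jacobian at $c^k$ is block triangular. Its first three diagonal blocks are $\delta I$, $1$ and $I$. The last is the identity, except possibly for one $2\times2$ block with determinant $u/\sqrt{u^2+u\mu}\ne0$.

This Jacobian is periodic in $k$. Hence $\bigcup_k\partial_Bg(c^k)$ is a finite set of nonsingular matrices, which proves (c). □

Corollary 4.4(a) and Theorem 5.2 together show that *the supremum of the forcing bounds for which every unregularized run, on every ISVP with $n$ unknowns, has $g(c^k)\to0$ is of exact order $n^{-3/2}$.*

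**Remark 5.3** Property (c) is the kind of hypothesis used in [5], and it is the practical test proposed in [9, Remark 4.4]. We do not determine the threshold under (H3). However, (H3) does not give Algorithm II a threshold independent of $n$.

To see this, take $A(y,H)=(y)\oplus H$ with $H$ diagonal of order $r=n-1$, and $\sigma^*=(3,1,\dots,1)$. Then (H3) holds at $(3,2I)$. Let $\theta$ be a power of $\rho$ with $s(1-\theta)>1$. Use the iterates above with
$$Y_k=\operatorname{diag}(\mu,0,\dots,0),\qquad\upsilon_k=\upsilon:=(1-\theta)\mu,\qquad\alpha_k=\beta_k=\theta^k.$$
Then $\tilde\Gamma_0(t)=t\upsilon$, $\tilde\Gamma_r(t)=0$, and $\tilde\Gamma_l(t)=(t\upsilon-\mu)_+$ for $0<l<r$, where the subscripts now denote components. Hence $\tilde\psi(1)=0$, and $\tilde\psi(s)=s$ for some $\mu=O(n)$.

As in the proof, the line search returns $\alpha_k$. The relative residual tends to $\upsilon/\sqrt G=O(n^{-1/2})$, and rescaling gives (2) and (H1).

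**Remark 5.4** The threshold is caused by the partial sums. The function
$$\|\sigma(A(c))-\sigma^*\|^2=\|A(c)\|_F^2-2\sum_i\sigma_i^*\sigma_i(A(c))+\|\sigma^*\|^2$$
is a quadratic minus a convex function. Its linearization error is bounded above by $O(t^2)$ along bounded directions, so its kinks cannot stall a backtracking search.

Also, Theorem 5.2 concerns the worst directions permitted by (1), in exact arithmetic. It makes no claim about the directions returned by a particular Krylov solver.

## 6 An example with regularization

Regularization acts as an error $p^k=-\epsilon^k\Delta c^k$ even when the Newton equation is solved exactly. We show that this error alone can destroy convergence.

**Example 6.1** *Let $0<\beta:=|\bar\epsilon|<1$, and put*
$$\gamma:=5(10+\bar\epsilon)\operatorname{sgn}\bar\epsilon,\qquad c^\circ:=(-\gamma,\,2\beta-\gamma)/\bar\epsilon.$$
*Define $\sigma^*=(100,\beta)$ and*
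$$A(c)=\operatorname{diag}(x,y),\qquad x=100+\gamma+10(c_1-c_1^\circ),\quad y=10(c_2-c_2^\circ).$$

From any $c^0$ near $c^\circ$ with $y\ne0$, one full unregularized Newton step solves this problem.

**Theorem 6.2** *Let $\eta\le\bar\epsilon^2/16$ be admissible, and apply Algorithm I or II with exact directions to Example 6.1. There is a neighborhood $\mathcal N$ of $c^\circ$ with the following properties.*

(a) *From every $c^0\in\mathcal N$, the method either reaches a non-solution at which the Newton equation is unsolvable, or generates a run.*

(b) *Every such run converges to a point $\bar z$ with $w(\bar z)\ne0$ that is not Clarke stationary for $\omega$. Yet (H1) and (H2) hold, and all elements of $\partial_Bw(\bar z)$ are nonsingular.*

(c) *A run exists for almost every $c^0\in\mathcal N$.*

**Proof:** Write $w=(\epsilon,w_1,w_2)$ and $z^\circ=(\bar\epsilon,c^\circ)$. Near $z^\circ$ we have $g_1=x-100$ and $g_2=g_1+|y|-\beta$. Thus $w(z^\circ)=(\bar\epsilon,0,\beta)$. Below, $o(1)$ refers to $z\to z^\circ$.

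The Newton equation gives $\Delta\epsilon=-\epsilon$ and $\Delta c_1=-g_1/(10+\epsilon)=-5\operatorname{sgn}\bar\epsilon+o(1)$. For $y\ne0$, its last row reads
$$(\operatorname{sgn}y+\epsilon/10)\,\Delta y=-V,\qquad V:=|y|-\beta-\epsilon\Delta c_1=4\beta+o(1).$$
Hence $\Delta y=-v\operatorname{sgn}y$ with $3.6\beta<v<4.5\beta$. Since $\|d\|^2<27$ and $\omega'(z;d)=-2\beta^2+o(1)$, condition (2) holds. For $y=0$ the last row is $|\Delta y|+\epsilon\Delta y/10=-V$, which has no solution.

Let $y\ne0$. By (8),
$$w(z+td)=(1-t)w(z)+(0,\,R(t)-t^2\epsilon\Delta c),\qquad R_2(t)\ge2(tv-|y|)_+ .$$
Suppose that $t>0$ and $\|w(z+td)\|\le\|w(z)\|$. The first component shows that $t\le2.5$. Moreover, $w(z)^T(w(z+td)-w(z))\le0$. Since $w_1=o(1)$ and $R_1(t)=O(t)$, this gives
$$2w_2(tv-|y|)_+\le t\|w(z)\|^2+t^2w_2|\epsilon|v/10+o(1)\,t .$$
Dividing by $w_2=\beta+o(1)$, we get
$$2(tv-|y|)_+\le t\,(2\beta+v/4+o(1))\le0.82\,tv.$$
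So every accepted step satisfies $tv\le1.7|y|$.

For $t\le|y|/v$ we have $R(t)=0$. Near $z^\circ$, therefore, (4) holds for all these $t$, and the second condition in (3) fails for $t<|y|/v$. Thus $tv\ge\rho|y|$ for the accepted step, where we read $\rho=1$ for Algorithm I. The next iterate $z^+$ satisfies
$$|y^+|\le\max\{0.7,\,1-\rho\}\,|y|,\qquad\|z^+-z\|\le3|y|/\beta .$$
By induction, if $\mathcal N$ is small, all iterates stay in any prescribed neighborhood of $z^\circ$. They either reach $y=0$ or converge. This proves (a), and also $w(\bar z)\ne0$.

Near $z^\circ$, the partial derivative $\partial\omega/\partial c_1=(10+\epsilon)w_1+10w_2$ is continuous and close to $10\beta$. So $\bar z$ is not stationary. The elements of $\partial_Bw(\bar z)$ are lower triangular with diagonal $(1,\,10+\epsilon,\,\pm10+\epsilon)$, hence nonsingular.

On the level set, $|\epsilon|<2$ and $w_1\ge0.8\max\{|x|,|y|\}-O(1)$. This gives (H1), and (H2) is clear. This proves (b).

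In Algorithm I, the slope of $\omega$ just after $t=|y|/v$ is $-2\beta^2+2\beta v+o(1)>0$. Steps slightly larger than $|y|/v$ therefore satisfy (3) and keep $y\ne0$. So a run exists whenever $y^0\ne0$.

For Algorithm II, fix $x^0$ and a finite list of steplengths and signs of $y$. Then $x^k$ and $\epsilon^k$ do not depend on $y^0$. Also, $y^k$ is affine in $y^0$, with slope $\prod_{i<k}(1-\alpha_i/(1\pm\epsilon^i/10))\ne0$. There are countably many lists, so only countably many $y^0$ lead to $y=0$. Fubini's theorem gives (c). □

**Remark 6.3** Theorem 6.2 contradicts Theorems 4.7(c) and 5.2(c) of [9], and it covers every nonzero $\bar\epsilon$ used in the experiments there. The gap is in estimate (39) of [9], which requires $\omega'(\cdot\,;d)$ to be continuous at $\bar z$. The example does not concern local convergence near a solution.

The choice of $\bar\epsilon$ is left open in [9]. For $n=2$ and exact runs of Algorithm II, Corollary 4.4(c) and Theorem 6.2 show that the threshold below which $|\bar\epsilon|$ is safe for all data has exact order $\sqrt\eta$ as $\eta\to0$.
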